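# A Girth Law for Synchronous Interacting MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Interacting samplers such as Latent Guided Sampling (LGS) move each of $K$ particles along a direction supplied by a few other particles, its helpers. When all particles move at once, the product target is in general not preserved. We ask how the error depends on who may help whom, and show that its order is the girth $g$ of the directed helper graph. For dense graphs and bounded interactions of any strength, $n$ randomly chosen stationary particles are within $O((\sqrt n/K)^g)$ of an independent sample in total variation, up to and including $n=K$. The rate is attained for every LGS model, almost every tuning and all $g\le n\le K$. For a ring of groups the result is uniform in $g$, which gives exponential accuracy in $K$. The main tool is the convergence of the population kernel to a product kernel in operator norm.

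## 1. Introduction

Population methods let Markov chains learn their proposals from one another. In LGS (Surendran et al., 2026), $K$ particles explore the latent space of a neural solver, each stepping along the difference of two helpers. Decoding is expensive and is done in batches, so all particles move simultaneously. The output is the best solution found, which depends on the entire population.

For frozen helpers, each particle makes a valid Metropolis move for the target $\pi$. Surendran et al. (2026, Appendix C.3) infer that the population preserves $\pi^{\otimes K}$. However, the helpers move too, and simultaneous updates are known to break invariance (Foreman-Mackey et al., 2013; Sprungk et al., 2023). The choice of helpers has no effect on the decoding cost, so it is natural to ask how the stationary error depends on this choice.

Draw an arc $k\to l$ when $l$ may help $k$, and let $g$ be the length of the shortest directed cycle. We prove the following.

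- The stationary error of $n$ particles is $O((\sqrt n/K)^g)$, and its leading term is an explicit sum over the shortest cycles. In particular, the whole population is asymptotically independent.
- The exponent is exact for every $g$. Hence LGS as published is biased, excluding self-help squares its error, and longer cycles give any polynomial order.
- A ring of $g$ groups of size $N$ has relative entropy at most $(C/N)^g$, with $C$ independent of $g$ and $N$.
- The population kernel is within $O(K^{-1/2})$ of a product kernel in $\mathrm L_2$ operator norm. It mixes in $O(\log K)$ steps, whereas the existing bound for LGS is exponential in $K$.

## 2. Related Work

**Ensemble MCMC.** The LGS proposal is a version of Differential Evolution MCMC (ter Braak, 2006). Exactness is usually obtained by updating particles one at a time, or in two alternating halves (Foreman-Mackey et al., 2013). Closest to our question, Sprungk et al. (2023) give examples where simultaneous particle-wise Metropolization is biased, and suggest that the bias decreases with the ensemble size. Clarté et al. (2022) prove propagation of chaos for synchronous samplers over finite horizons. Vuckovic (2022) bounds the bias of one particle by $O(1/K)$ for samplers driven by an auxiliary population.

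**Propagation of chaos.** For mean-field diffusions, the optimal total variation rate for $n$ of $K$ particles is $n/K$ (Lacker, 2023). Extensions cover the $\chi^2$ divergence (Hess-Childs and Rowan, 2025), interaction graphs (Lacker et al., 2024), and non-pairwise interactions, uniformly in time under a smallness condition (Arnese and Lacker, 2026). Jalowy et al. (2026) find the exact constant for the Curie–Weiss model using an orthogonal expansion and Bonami's inequality, two tools that we also use. None of these mean-field rates vanishes at $n=K$. We obtain faster rates because every frozen kernel preserves $\pi$. We know of no earlier result in which the girth sets the exponent.

## 3. Notation and Background

### 3.1. Notation

Let $\pi$ be a probability measure on a standard Borel space $E$. Write $[K]=\{1,\dots,K\}$ and $\boldsymbol\pi=\pi^{\otimes K}$. Norms $\|\cdot\|_p$, inner products and adjoints refer to the relevant power of $\pi$, and $\|\cdot\|$ is the $\mathrm L_2$ norm or the associated operator norm. We set $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$ and $\mathrm D(\nu)=\mathrm{KL}(\nu\,|\,\boldsymbol\pi)$. For a law $\nu$ on $E^K$, $\nu^{(n)}$ is the law of $n$ coordinates drawn uniformly without replacement.

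### 3.2. Problem Setting

An *LGS model* consists of a closed ball $\mathsf Z\subset\mathbb R^d$, a finite solution set $\mathsf Y$, a cost $\mathsf c$, an encoder $p_\phi(z)$ and a decoder $p_\theta(y|z)$. The last two are positive and continuous in $z$. The target on $E=\mathsf Z\times\mathsf Y$ is
$$\pi(z,y)\propto p_\phi(z)\,p_\theta(y|z)\,e^{-\lambda\mathsf c(y)}.$$
A particle at $(z,y)$ draws independent helpers $I_1,I_2$ from a common law. It proposes $z'=z+\gamma(z_{I_1}-z_{I_2})+\sigma\xi$, with $\xi$ standard Gaussian, and then $y'\sim p_\theta(\cdot|z')$. It accepts with probability
$$\alpha=1\wedge\frac{p_\phi(z')e^{-\lambda\mathsf c(y')}}{p_\phi(z)e^{-\lambda\mathsf c(y)}}.$$
Proposals outside $\mathsf Z$ are rejected, and a rejection retains the pair $(z,y)$.

Let $M_v$ be this move with increment $\pm v$ and a fair sign. It is $\pi$-reversible. Since the increment is symmetric given the population, the move with helper states $u=(u_1,u_2)$ may be written
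$$P_u=\mathbb E\big[M_{\gamma(z(u_1)-z(u_2))+\sigma\xi}\big].\tag{1}$$

## 4. Helper Graphs

More generally, take a measurable family of Markov kernels $(P_u)_{u\in E^r}$ and a $K\times K$ stochastic matrix $W=(w_{kl})$. Particle $k$ draws a tuple $I_k$ of $r$ independent helpers from row $k$ of $W$. The population kernel is
$$\mathsf P(\mathbf x,\mathrm d\mathbf x')=\prod_{k=1}^K\mathbb E\big[P_{x_{I_k}}(x_k,\mathrm dx_k')\big].\tag{2}$$
We compare it with $\bar{\mathsf P}=\bar P^{\otimes K}$, where $\bar P=\int P_u\,\pi^{\otimes r}(\mathrm du)$.

The *helper graph* has an arc $k\to l$ when $w_{kl}>0$. Its *girth* is the length of its shortest directed cycle, a loop having length one. The weight $w(\mathcal C)$ of a cycle is the product of its arc weights. Three rules serve as examples.

| Rule | Helpers of $k$ are uniform on | Girth | $\operatorname{tr}W^{\text{girth}}$ |
|---|---|---|---|
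| LGS | $[K]$ | $1$ | $1$ |
| Leave-one-out | $[K]\setminus\{k\}$ | $2$ | $K/(K-1)$ |
| Ring of equal groups $V_1,\dots,V_g$ | $V_{b+1}$ for $k\in V_b$, indices modulo $g$ | $g$ | $g$ |

Cycles are the only source of error. Suppose that each particle uses a $\pi$-invariant kernel determined by the particles after it in a fixed order. The simultaneous update then coincides with a sequential scan in that order, so it preserves $\boldsymbol\pi$. We call such an update *acyclic*.

## 5. Theoretical Results

### 5.1. Convergence Analysis for Fixed $\theta$

**Assumption 1.** Each $P_u$ preserves $\pi$. There are $\varepsilon>0$ and $\Lambda<\infty$ such that, for all $x,u,u'$,
$$2\varepsilon\pi\le P_u(x,\cdot)\le\Lambda P_{u'}(x,\cdot).$$

No smallness of $\Lambda-1$ is required. Every LGS model satisfies this assumption, with constants independent of $\theta$. Indeed, both $\pi$ and the accepted part of (1) have densities bounded above and below with respect to $p_\theta(y'|z')\,\mathrm dz'$. The rejection probability is also bounded below, because the proposal may leave $\mathsf Z$.

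Since $\mathsf P\ge\varepsilon^K\boldsymbol\pi$, the chain converges in total variation to a unique invariant law $\Pi$.

**Assumption 2.** The helper graph has girth $g$, and $w_{kl}\le B/K$ for all $k,l$.

The three rules satisfy this with $B=1$, $2$ and $g$. Unless stated otherwise, constants depend only on $(\varepsilon,\Lambda,r,B,g)$, and $K$ exceeds such a constant.

**Theorem 5.1.** *Under Assumptions 1 and 2, there are $C<\infty$ and $\varrho<1$ such that, for every initial law $\mu$ and every $m$,*
$$\|\mathsf P-\bar{\mathsf P}\|\le CK^{-1/2},\qquad\|\mu\mathsf P^m-\Pi\|_{\rm TV}\le K\varrho^m.$$

The first bound covers all square-integrable functions of the population, symmetric or not. The second replaces the rate $(1-\varepsilon^K)^m$ given by the minorization argument of Surendran et al. (2026).

To describe $\Pi$, define the influence of a helper at $v$ by
$$D_v=\sum_{i=1}^r\mathbb E[P_U-\bar P\mid U_i=v],\qquad U\sim\pi^{\otimes r}.$$
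With $X\sim\pi^{\otimes g}$, define functions $s_g$ and $\kappa_g$ on $E^g$ by
$$\langle s_g,f\rangle=\mathbb E\big[(D_{X_2}\otimes\cdots\otimes D_{X_g}\otimes D_{X_1})f(X_1,\dots,X_g)\big],\qquad\kappa_g=\sum_{m\ge0}(\bar P^{*\otimes g})^ms_g.$$
Since $|D_v|\le r\Lambda\bar P$ and $D_v1=0$, the function $s_g$ is bounded and centered in each variable. It is also cyclically invariant. The series converges in $\mathrm L_2$ by Assumption 1.

**Theorem 5.2.** *Under Assumptions 1 and 2, for all $1\le n\le K$,*
$$2\|\Pi^{(n)}-\pi^{\otimes n}\|_{\rm TV}\le\chi^2(\Pi^{(n)}\,|\,\pi^{\otimes n})^{1/2}\le C\Big(\frac{\sqrt n}{K}\Big)^{g}.\tag{3}$$
*Moreover, summing over the directed cycles of length $g$,*
$$\Big\|\frac{\mathrm d\Pi}{\mathrm d\boldsymbol\pi}-1-\sum_{\mathcal C}w(\mathcal C)\,\kappa_g(x_{\mathcal C})\Big\|\le CK^{-(g+1)/2}.\tag{4}$$

Thus population averages have bias $O(K^{-g})$. Any statistic of the current population, such as its lowest cost, is within $O(K^{-g/2})$ in law of the same statistic of $K$ independent draws. By Theorem 5.1, these accuracies are reached after $O(\log K)$ iterations from any start.

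The upper bound in Assumption 1 cannot be dropped. On the circle with uniform $\pi$, take $P_u(x,\cdot)=\frac12\delta_{x+u}+\frac12\pi$ and the leave-one-out rule. Two particles that choose each other and both shift land on the same point. By the second moment method, some pair does so with probability at least $1/9$. Hence $\|\Pi-\boldsymbol\pi\|_{\rm TV}\ge1/9$ for every $K\ge2$.

**Theorem 5.3.** *Fix an LGS model and $g\ge1$. For all $(\gamma,\sigma)\in(0,\infty)^2$ outside a closed Lebesgue-null set, and all $B$, there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$, Assumption 2 holds and $\operatorname{tr}W^g\ge1/B$, then*
$$\|\Pi^{(n)}-\pi^{\otimes n}\|_{\rm TV}\ge c\Big(\frac{\sqrt n}{K}\Big)^g\qquad\text{for all }g\le n\le K.$$

The theorem applies to all three rules. With $g=n=1$, it shows that even a single LGS particle does not converge to $\pi$. The next result lets the girth grow, so that the graph may be sparse.

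**Theorem 5.4.** *Let Assumption 1 hold. There are $C<\infty$ and $\tau<1$, depending only on $(\varepsilon,\Lambda,r)$, such that every ring of $g\ge1$ groups of size $N\ge C$ satisfies*
$$\mathrm D(\mu\mathsf P^m)\le\tau^m\mathrm D(\mu)+(C/N)^g,\qquad\mathrm D(\Pi)\le(C/N)^g.$$

For a fixed large $N$, the error is $e^{-cK}$, although all particles play the same role and move in one batch.

### 5.2. Convergence Analysis for Adaptive $\theta$

LGS also updates the decoder from the particles. We use versions of the two assumptions that Surendran et al. (2026) make for this case.

**Assumption 3.** There are a deterministic $\theta_\infty$ and $L<\infty$ such that $a_m:=\mathbb E|\theta_m-\theta_\infty|\to0$ and $\|p_\theta(\cdot|z)-p_{\theta_\infty}(\cdot|z)\|_{\rm TV}\le L|\theta-\theta_\infty|$ for all $z,\theta$.

**Theorem 5.5.** *For an LGS model under Assumptions 2 and 3, the adaptive population $\mathbf X_m$ satisfies, for $0\le b\le m$,*
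$$\|\mathrm{Law}(\mathbf X_m)-\Pi_{\theta_\infty}\|_{\rm TV}\le K\varrho^b+KL\sum_{j=m-b}^{m-1}a_j.$$

The adaptive algorithm therefore converges to $\Pi_{\theta_\infty}$, and Theorems 5.2 and 5.3 describe its limiting error.

## 6. Conclusion

The order of accuracy of a synchronous sampler of the form (2) on a dense helper graph is the girth of that graph. Our constants are uniform in $K$ but very large for small $\sigma$, so they give no numerical guarantee at the population sizes used in practice. We have not proved lower bounds for $n<g$. General sparse graphs remain open, as do acceptance ratios that depend on the whole empirical measure.

## References

- Arnese, M. and Lacker, D. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
- Clarté, G., Diez, A., and Feydy, J. Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation. *Electron. J. Stat.*, 2022.
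- Foreman-Mackey, D., Hogg, D. W., Lang, D., and Goodman, J. emcee: the MCMC hammer. *Publ. Astron. Soc. Pac.*, 2013.
- Garbuno-Inigo, A., Nüsken, N., and Reich, S. Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.*, 2020.
- Hess-Childs, E. and Rowan, K. Higher-order propagation of chaos in $L^2$ for interacting diffusions. *Probab. Math. Phys.*, 2025.
- Jabin, P.-E. and Wang, Z. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 2018.
- Jalowy, J., Löwe, M., and Terveer, S. The speed of convergence for propagation of chaos in the mean-field Ising model. arXiv:2611.17911, 2026.
- Lacker, D. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 2023.
- Lacker, D., Yeung, L. C., and Zhou, F. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882, 2024.
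- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Sprungk, B., Weissmann, S., and Zech, J. Metropolis-adjusted interacting particle sampling. arXiv:2312.13889, 2023.
- Surendran, S., Fermanian, A., and Le Corff, S. Latent guided sampling for combinatorial optimization. *ICML*, 2026. arXiv:2506.03672.
- ter Braak, C. J. F. A Markov chain Monte Carlo version of the genetic algorithm Differential Evolution. *Stat. Comput.*, 2006.
- Vuckovic, J. Nonlinear MCMC for Bayesian machine learning. *NeurIPS*, 2022.

## A. Preliminaries

Assumption 1 is in force throughout the appendix.

**Splitting.** Put $\rho=1-\varepsilon$, $\Lambda_1=2\Lambda$, $R_u=(P_u-\varepsilon\pi)/\rho$ and $\bar R=\int R_u\,\pi^{\otimes r}(\mathrm du)$. These Markov kernels preserve $\pi$. Since $P_u/2\le\rho R_u\le P_u$, the measure $R_u(x,\cdot)$ has a density $a(u;x,\cdot)\in[1/\Lambda_1,\Lambda_1]$ with respect to $\bar R(x,\cdot)$.

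Define $\mathsf R$ from $(R_u)$ as in (2), and let $\bar{\mathsf R}=\bar R^{\otimes K}$. Let $\mathsf T_s$ keep each coordinate independently with probability $s$ and otherwise redraw it from $\pi$. Then $\mathsf P=\mathsf R\mathsf T_\rho$ and $\bar{\mathsf P}=\bar{\mathsf R}\mathsf T_\rho$.

**Hoeffding decomposition.** We have the orthogonal sum $\mathrm L_2(\boldsymbol\pi)=\bigoplus_{S\subset[K]}\mathcal H_S$, where $\mathcal H_S$ consists of the functions of $x_S$ that are centered in each variable (O'Donnell, 2014, Section 8.3). Write $f_S$ for the components of $f$, and $Q_jf=\sum_{|S|=j}f_S$ for its part of degree $j$. The contraction $\bar{\mathsf R}$ preserves each $\mathcal H_S$, and $\mathsf T_s=\sum_js^jQ_j$.

**Lemma A.1.** *For $p\ge2$, $\ \|Q_jf\|_p\le(2\sqrt p)^j\big(\sum_{|S|=j}\|f_S\|_\infty^2\big)^{1/2}$.*

*Proof.* This is the usual symmetrization. For an independent copy $\mathbf x'$, let $\tilde f_S=\sum_{U\subset S}(-1)^{|U|}f_S(x'_U,x_{S\setminus U})$. Then $\mathbb E[\tilde f_S|\mathbf x]=f_S$ and $|\tilde f_S|\le2^j\|f_S\|_\infty$. Exchanging $x_k$ and $x'_k$ changes the sign of $\tilde f_S$ exactly when $k\in S$. Hence $\sum\tilde f_S$ has the law of $\sum\tilde f_S\prod_{k\in S}e_k$, with independent fair signs $e_k$. Apply Jensen's inequality and then Bonami's inequality, which states that $\|q\|_p\le(p-1)^{j/2}\|q\|_2$ for polynomials $q$ of degree $j$ in the signs (O'Donnell, 2014, Theorem 9.21). ∎

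**Expansion over helpers.** Let $f_S\in\mathcal H_S$ be bounded. Expanding each factor of $\mathsf R$ around $\bar R$ gives
$$\mathsf Rf_S=\sum_{A\subset S}\mathbb E_I[F_{S,A,I}],\qquad F_{S,A,I}(\mathbf x)=\Big[\bigotimes_{k\in A}(R_{x_{I_k}}-\bar R)\otimes\bigotimes_{k\in S\setminus A}\bar R\Big]f_S(x_S),\tag{5}$$
where $I=(I_k)_{k\in A}$. Let $H$ be the set of entries of $I$. The function $F=F_{S,A,I}$ has three properties.

- **(F1)** $|F|\le\Lambda_1^{|A|}\bar{\mathsf R}|f_S|$, so $\|F\|_p\le\Lambda_1^{|A|}\|f_S\|_p$ for $p\ge1$.
- **(F2)** $F$ depends only on $x_{S\cup H}$. It is centered in $x_l$ for each $l\in S\setminus H$, because $\pi R_u=\pi\bar R=\pi$.
- **(F3)** If all entries of some $I_k$ lie outside $S$ and occur only once in $I$, then $F$ integrates to zero in $x_{I_k}$, by the definition of $\bar R$.

## B. One Step from the Target

Let $h$ be the density of $\boldsymbol\pi\mathsf R$ with respect to $\boldsymbol\pi$. The first lemma uses Maurey's idea of approximating an average by a small random sample.

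**Lemma B.1.** *Under Assumption 2, $h\le e^{CK^{2/3}}$, and hence $\|\mathsf R\|\le e^{CK^{2/3}}$. For a ring with groups of size $N$, $h\le e^{CN^{2/3}}$ with $C=C(\Lambda,r)$.*

*Proof.* The density of $\mathsf R$ with respect to $\bar{\mathsf R}$ is $\prod_ka_k$, where $a_k=\mathbb E[a(x_{I_k};x_k,x_k')]$. Draw $J_1,\dots,J_n$ independently and uniformly from $[K]^r$, and set
$$\beta_{kt}=K^r\prod_{i=1}^rw_{k,J_{t,i}}\in[0,B^r],\qquad\hat a_k=\frac{1+\sum_t\beta_{kt}\,a(x_{J_t};x_k,x'_k)}{1+\sum_t\beta_{kt}}.$$
After division by $n$, the numerator and denominator are within $Cn^{-1/2}$ in mean of $a_k$ and $1$. Both $a_k$ and $\hat a_k$ lie in $[1/\Lambda_1,\Lambda_1]$, so $\mathbb E_J|\log\hat a_k-\log a_k|\le Cn^{-1/2}$, uniformly in $\mathbf x,\mathbf x'$.

Let $V$ be the set of entries of $J$. By Jensen's inequality,
$$\prod_ka_k\le e^{CK/\sqrt n}\,\mathbb E_J\prod_k\hat a_k\le e^{CK/\sqrt n}\Lambda_1^{rn}\,\mathbb E_J\prod_{k\notin V}\hat a_k.$$
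For fixed $J$, the last product is the density of an acyclic update: particles in $V$ use $\bar R$, and the others use mixtures of $\pi$-invariant kernels determined by $x_V$. Thus $h\le e^{CK/\sqrt n}\Lambda_1^{rn}$. Take $n=\lceil K^{2/3}\rceil$, and note that $\|\mathsf Rf\|^2\le\boldsymbol\pi(hf^2)$.

For the ring, replace only the $N$ factors with $k\in V_g$, taking $J_t$ uniform in $V_1^r$ and $\beta_{kt}=1$. Once the particles of $V\subset V_1$ use $\bar R$, the update is again acyclic. Take $n=\lceil N^{2/3}\rceil$. ∎

**Lemma B.2.** *For any $W$ and any nonempty $S$,*
$$\|h_S\|_\infty\le\prod_{l\in S}\Big(4r\Lambda_1\sum_{k\in S}w_{kl}\Big).\tag{6}$$
*Under Assumption 2, $Q_jh=0$ for $0<j<g$. Moreover, for $s\in(0,1)$ and $p\ge2$,*
$$\|\mathsf T_sh-1\|_p\le C_{s,p}K^{-g/2},\qquad\Big\|\sum_{j>g}Q_j\mathsf T_sh\Big\|\le C_sK^{-(g+1)/2}.\tag{7}$$

*Proof.* For bounded $f$, we have $\langle h_S,f\rangle=\boldsymbol\pi(\mathsf Rf_S)$ and $\|f_S\|_1\le2^{|S|}\|f\|_1$. By (F2), a term of (5) has mean zero unless $S\subset H$. A union bound over the positions of the elements of $S$ in $I$ bounds the probability of this event by $\prod_{l\in S}(r\sum_{k\in S}w_{kl})$. Using (F1) and summing over the $2^{|S|}$ sets $A$ proves (6).

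If the right side of (6) is nonzero, every vertex of $S$ receives an arc from $S$. Then $S$ contains a cycle, so $|S|\ge g$.

Lemma A.1, (6) and $\binom Kj\le(eK/j)^j$ give $\|Q_jh\|_p\le(C_pj/K)^{j/2}$. Take $\delta=1/(4C_p)$. For $i\in\{g,g+1\}$,
$$\sum_{i\le j\le\delta K}\|Q_jh\|_p\le\sum_{j\ge i}(C_pj/K)^{i/2}2^{i-j}\le C'_pK^{-i/2}.$$
Split $\mathsf T_sh-1=v_1+v_2$ into degrees at most $\delta K$ and above $\delta K$. If $h\le M$, then $\|v_2\|\le s^{\delta K}M$ and $|\mathsf T_sh-1|\le|v_1|+\min(|v_2|,M)$. Therefore
$$\|\mathsf T_sh-1\|_p\le\|v_1\|_p+M\|v_2\|^{2/p}.\tag{8}$$
With $M=e^{CK^{2/3}}$, the terms involving $v_2$ are exponentially small in $K$. This proves (7). ∎

From now on, fix $s=\sqrt\rho$ and an integer $p\ge2$ with $\tau:=sp/(p-1)<1$. Set $\tilde h=\mathsf T_sh$. The next lemma uses the change of measure familiar from the relative entropy method (Jabin and Wang, 2018).

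**Lemma B.3.** *For any $W$ and $\nu$, $\ \mathrm D(\nu\mathsf P^m)\le\tau^m\mathrm D(\nu)+(1-\tau)^{-1}\log\boldsymbol\pi(\tilde h^p)$.*

*Proof.* Assume $\mathrm D(\nu)<\infty$ and put $\nu'=\nu\mathsf R\mathsf T_s$. The density $\tilde h$ of $\boldsymbol\pi\mathsf R\mathsf T_s$ is bounded above and below, so $\mathrm D(\nu')<\infty$. Data processing and the variational formula for entropy give
$$\mathrm D(\nu')\le\mathrm D(\nu)+\nu'(\log\tilde h)\le\mathrm D(\nu)+\tfrac1p\big(\mathrm D(\nu')+\log\boldsymbol\pi(\tilde h^p)\big).$$
By convexity, $\mathrm D(\nu'\mathsf T_s)$ is at most the expected relative entropy of the marginal of $\nu'$ on the retained coordinates. By Shearer's inequality for a product reference measure, this is at most $s\mathrm D(\nu')$. Since $\nu\mathsf P=\nu'\mathsf T_s$, we obtain $\mathrm D(\nu\mathsf P)\le\tau\mathrm D(\nu)+\log\boldsymbol\pi(\tilde h^p)$. Iterate. ∎

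We will combine this with the identity
$$\boldsymbol\pi(\tilde h^p)=1+\sum_{i=2}^p\binom pi\boldsymbol\pi\big((\tilde h-1)^i\big).\tag{9}$$

## C. Convergence Analysis for Fixed $\theta$

### C.1. Proof of Theorem 5.1

**Operator norm.** We first prove that, for all $j\ge1$,
$$\|(\mathsf R-\bar{\mathsf R})Q_j\|\le\big(1+C\sqrt{j/K}\big)^j-1.\tag{10}$$
Let $f=Q_jf$ be bounded. For $1\le\ell\le j$, let $U_\ell f$ be the sum over $S$ of the terms of (5) with $|A|=\ell$.

A pair $(I,I')$ is a list of $2\ell$ tuples. By (F2) and (F3), $\langle F_{S,A,I},F_{S',A',I'}\rangle$ vanishes unless both of the following hold:

1. Every element of $S\triangle S'$ occurs in the list.
2. Every tuple has an entry that lies in $S\cup S'$ or occurs at least twice in the list.

Let $q(S,S')$ be the probability of these two conditions when the $2r\ell$ entries are independent and uniform on $[K]$. It is symmetric in $S,S'$. By Assumption 2 and (F1),
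$$\|U_\ell f\|^2\le\binom j\ell^2(B^r\Lambda_1)^{2\ell}\sum_{S,S'}q(S,S')\|f_S\|\|f_{S'}\|.$$

Fix $S$, and call an entry *old* if it lies in $S$ or repeats an earlier entry. Let $n_1$ count the entries in $S$, and $n_2$ the other old entries. At most $2n_2$ entries outside $S$ carry a repeated value. Under condition 1, the number of non-repeated entries in $S'\setminus S$ is at most $|S'\setminus S|=|S\setminus S'|\le n_1$. Condition 2 then gives $2\ell\le2n_1+2n_2$, so at least $\ell$ entries are old.

Given its predecessors, an entry is old with probability at most $(j+2r\ell)/K\le3rj/K$. The probability of at least $\ell$ old entries is thus at most $4^{r\ell}(3rj/K)^\ell$. Given $S$ and the list, condition 1 leaves at most $4^{r\ell}$ choices of $S'$. Hence $\sum_{S'}q(S,S')\le(Cj/K)^\ell$.

Schur's test now gives $\|U_\ell f\|\le\binom j\ell(C\sqrt{j/K})^\ell\|f\|$. Summing over $\ell$ proves (10).

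Choose $\delta>0$ with $\rho_1=\rho(1+C\sqrt\delta)<1$. Using (10) for $j\le\delta K$ and Lemma B.1 for the remaining degrees,
$$\|(\mathsf R-\bar{\mathsf R})\mathsf T_\rho\|\le\frac C{\sqrt K}\sum_{j\ge1}j^{3/2}\rho_1^j+(1+e^{CK^{2/3}})\rho^{\delta K}\le\frac{C'}{\sqrt K}.$$

**Mixing.** Start from any point and take $m_0=O(\log K)$ with $K\rho^{m_0}\le K^{-1/2}$. With probability at least $1-K^{-1/2}$, every particle is redrawn by $\mathsf T_\rho$ during the first $m_0$ steps. Given this event, the chain with kernel $\bar{\mathsf P}$ would have law $\boldsymbol\pi$. Since $\mathsf R\le\Lambda_1^K\bar{\mathsf R}$, the conditional law $\nu$ of our chain satisfies $\mathrm D(\nu)\le Km_0\log\Lambda_1$.

By Lemma B.3, (7) and (9), a further $O(\log K)$ steps reduce this entropy to $C/K$. Pinsker's inequality gives some $m_*\le C\log K$ with
$$\sup_{\mathbf x}\|\delta_{\mathbf x}\mathsf P^{m_*}-\boldsymbol\pi\|_{\rm TV}\le CK^{-1/2}.$$
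For large $K$, the kernel $\mathsf P^{m_*}$ therefore contracts total variation by a factor $K^{-1/4}$. Hence $\|\mu\mathsf P^m-\Pi\|_{\rm TV}\le K^{-\lfloor m/m_*\rfloor/4}\le K\varrho^m$. ∎

### C.2. Proof of Theorem 5.2

**The stationary density.** The operator $\mathsf P^*$ preserves the centered functions. By Theorem 5.1, its norm on them is at most $\rho+CK^{-1/2}\le(1+\rho)/2$. Hence the densities $\mathsf P^{*m}1$ converge in $\mathrm L_2$, and their limit is $G=\mathrm d\Pi/\mathrm d\boldsymbol\pi$. Since $\mathsf P^*1=\mathsf T_\rho h$, (7) gives
$$G-1=(\mathrm{Id}-\mathsf P^*)^{-1}(\mathsf T_\rho h-1),\qquad\|G-1\|\le CK^{-g/2}.\tag{11}$$

**Raising the degree.** For fixed $i>j\ge1$, we claim that
$$\|Q_i\mathsf RQ_j\|\le C_jK^{-(i-j)/2},\qquad Q_i\mathsf RQ_j=0\ \text{ if }i>(r+1)j.\tag{12}$$
The second statement follows from (F2). For the first, let $|S|=j$ and $|S'|=i$. By (F2), $F_{S,A,I}$ is orthogonal to $\mathcal H_{S'}$ unless $S\triangle S'\subset H$. Thus
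$$|\langle f'_{S'},\mathsf Rf_S\rangle|\le C_jK^{-|S\triangle S'|}\|f'_{S'}\|\|f_S\|.$$
Consider the pairs with $|S\setminus S'|=b$ and $|S'\setminus S|=b'$. Each $S$ occurs in at most $2^jK^{b'}$ of them, and each $S'$ in at most $2^iK^b$. By Cauchy–Schwarz, they contribute at most $C_jK^{-(b+b')/2}\|f'\|\|f\|$. Since $b+b'\ge i-j$, (12) follows.

**Low degrees.** Write $G_j=Q_jG$. Let $1\le j<g$ and $f=Q_jf$. Invariance and Lemma B.2 give
$$\langle G,f\rangle=\langle G,\bar{\mathsf P}f\rangle+\langle G-1,(\mathsf P-\bar{\mathsf P})f\rangle.$$
Take $f=G_j$. Theorem 5.1 and (12) yield
$$(1-\rho)\|G_j\|\le CK^{-1/2}\sum_{1\le i\le j}\|G_i\|+C\sum_{j<i\le(r+1)j}K^{-(i-j)/2}\|G_i\|.$$
Set $v_j=K^{g-j/2}\|G_j\|$ and $v^*=\max_{1\le j<g}v_j$. The last inequality implies
$$v_j\le CK^{-1/2}v^*+C\sum_{j<i\le(r+1)j}v_i.$$
By (11), $v_i\le C$ for $i\ge g$. Downward induction on $j$ gives $v^*\le C(1+K^{-1/2}v^*)$. Hence $v^*\le C$ for large $K$.

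**Proof of (3).** Let $\bar G$ be the average of $G$ over permutations of the particles. The density of $\Pi^{(n)}$ is $\sum_{S\subset[n]}\bar G_S$, and $\|Q_j\bar G\|\le\|G_j\|$. Therefore
$$\chi^2(\Pi^{(n)}|\pi^{\otimes n})\le\sum_{j=1}^n\frac{\binom nj}{\binom Kj}\|G_j\|^2\le C\sum_{1\le j<g}\Big(\frac nK\Big)^jK^{j-2g}+C\Big(\frac nK\Big)^gK^{-g}\le\frac{Cn^g}{K^{2g}}.$$

**Proof of (4).** By Theorem 5.1, the resolvent identity and (7), we may replace $\mathsf P^*$ by $\bar{\mathsf P}^*$, and $\mathsf T_\rho h-1$ by $\rho^gQ_gh$, in (11). The error is $O(K^{-(g+1)/2})$.

Let $|S|=g$. If $S\subset H$, then $A$ contains a cycle. Hence $A=S$, and $S$ carries a $g$-cycle $\mathcal C$. There is no other arc inside $S$, since it would create a shorter cycle. So $S\subset H$ means that each $I_k$ contains the successor of $k$ on $\mathcal C$.

Prescribe one position for the successor in each tuple, and require all remaining entries to be distinct and outside $S$. This event has probability $w(\mathcal C)(1+O(1/K))$. On it, $\rho^g\boldsymbol\pi(F_{S,S,I})$ depends only on the prescribed positions, and its sum over the $r^g$ choices is $\langle s_g(x_{\mathcal C}),f_S\rangle$. All other lists with $S\subset H$ have total probability $O(K^{-g-1})$. By (F1),
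$$\|\rho^gh_S-w(\mathcal C)s_g(x_{\mathcal C})\|\le CK^{-g-1}.$$
These errors are orthogonal, so their sum has norm $O(K^{-g/2-1})$. Applying $(\mathrm{Id}-\bar{\mathsf P}^*)^{-1}$ proves (4). ∎

### C.3. Proof of Theorem 5.3

Translate the latent space so that $z$ has mean zero under $\pi$, and let $\Sigma$ be its covariance. Put $f=\frac12(|z|^2-\operatorname{tr}\Sigma)$ and
$$\Gamma(\gamma,\sigma)=\langle s_g,f^{\otimes g}\rangle=\mathbb E\prod_{b=1}^gD_{X_{b+1}}f(X_b),$$
with indices modulo $g$.

**The coefficient $\Gamma$ is generically nonzero.** The function $(P_u-\mathrm{Id})f$ is an integral over the compact set $\mathsf Z$, in which $(\gamma,\sigma)$ enters only through Gaussian densities. These extend holomorphically to $\mathbb C\times\{\operatorname{Re}\sigma>0\}$, with locally uniform bounds. Hence $\Gamma$ is real analytic. It suffices to show that $\Gamma(t,t)\ne0$ for small $t>0$.

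Let $\varphi$ be the standard Gaussian density, and let $Z,Z'$ be independent latent variables under $\pi$. For $\gamma=\sigma=t$,
$$D_v=\int\eta(z(v),\xi)\,(M_{t\xi}-\mathrm{Id})\,\mathrm d\xi,\qquad\eta(z,\xi)=2\,\mathbb E[\varphi(\xi-z+Z)-\varphi(\xi-Z'+Z)].$$
Both $\eta$ and $\nabla_z\eta$ have Gaussian decay in $\xi$, uniformly on $\mathsf Z$. Moreover, $\int\eta(z,\xi)\,\xi\xi^\top\mathrm d\xi=2(zz^\top-\Sigma)$. Independence of the $X_b$ gives
$$\Gamma(t,t)=\int\prod_{b=1}^g\big\langle\eta(\cdot,\xi_{b-1}),(M_{t\xi_b}-\mathrm{Id})f\big\rangle\,\mathrm d\xi_1\cdots\mathrm d\xi_g.$$

The function $\omega(z,z')=\sum_{y,y'}\pi(z,y)p_\theta(y'|z')\alpha$ is symmetric, continuous and positive. For a smooth function $e$ of $z$, reversibility gives
$$\langle e,(\mathrm{Id}-M_v)f\rangle=\frac12\int_{\mathsf Z\cap(\mathsf Z-v)}\omega(z,z+v)\,[e(z+v)-e(z)]\,[f(z+v)-f(z)]\,\mathrm dz.$$
For $v=t\xi$, this quantity divided by $t^2$ is bounded by $C|\xi|^2\sup_{\mathsf Z}|\nabla e|$. As $t\to0$, it tends to $\frac12\int\omega(z,z)(\xi\cdot\nabla e)(\xi\cdot z)\,\mathrm dz$.

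For symmetric $d\times d$ matrices $A$, define
$$\mathcal N_\xi(A)=\frac12\int_{\mathsf Z}\omega(z,z)\,Az\cdot\nabla_z\eta(z,\xi)\,\mathrm dz,\qquad\mathcal M(A)=\int\xi\xi^\top\mathcal N_\xi(A)\,\mathrm d\xi.$$
By dominated convergence,
$$(-t^2)^{-g}\,\Gamma(t,t)\longrightarrow\int\prod_b\mathcal N_{\xi_{b-1}}(\xi_b\xi_b^\top)\,\mathrm d\xi_1\cdots\mathrm d\xi_g=\operatorname{tr}\mathcal M^g.$$
The second moment of $\eta$ gives $\mathcal M(A)=A\Omega+\Omega A$, where $\Omega=\int_{\mathsf Z}\omega(z,z)zz^\top\mathrm dz$ is positive definite. If $\Omega$ has eigenvalues $\beta_i$, then
$$\operatorname{tr}\mathcal M^g=\sum_{i\le j}(\beta_i+\beta_j)^g>0.$$
For $g=1$ this is $(d+1)\operatorname{tr}\Omega$. The same factor $d+1$ appears in the finite-ensemble drift correction of Garbuno-Inigo et al. (2020).

**Lower bound.** Suppose that $\Gamma\ne0$. The function $\psi=f^{\otimes g}-(\bar Pf)^{\otimes g}$ is bounded, symmetric and centered in each variable, and $\langle\kappa_g,\psi\rangle=\Gamma$. Test (4) against $\binom Kg^{-1}\sum_{|S|=g}\psi(x_S)$, whose norm is $O(K^{-g/2})$. Since $\sum_{\mathcal C}w(\mathcal C)=\operatorname{tr}(W^g)/g$,
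$$\Pi^{(g)}(\psi)=\binom Kg^{-1}\frac{\operatorname{tr}W^g}{g}\,\Gamma+O(K^{-g-1/2}).$$

Let $v=\mathrm d\Pi^{(n)}/\mathrm d\pi^{\otimes n}-1$, $\ \Psi=\binom ng^{-1/2}\sum_{S\subset[n],\,|S|=g}\psi(x_S)$ and $\zeta=(\sqrt n/K)^g$. For large $K$, the last display gives $|\langle v,\Psi\rangle|\ge c\zeta$. Also, $\|v\|_2\le C\zeta$ by (3), and $\|\Psi\|_4\le C$ by Lemma A.1. Hölder's inequality yields
$$c\zeta\le\|v\|_1^{1/2}\|v\|_2^{1/2}\|\Psi\|_4\le C\|v\|_1^{1/2}\zeta^{1/2},$$
so $\|v\|_1\ge c'\zeta$. ∎

### C.4. Proof of Theorem 5.4

Here constants depend only on $(\varepsilon,\Lambda,r)$, and $N$ exceeds such a constant. By Lemma B.3 and lower semicontinuity of entropy, it suffices to prove
$$\boldsymbol\pi(\tilde h^p)\le1+(C/N)^g.$$
Lemma B.1 gives $h\le M=e^{CN^{2/3}}$. For nonempty $S$, write $j_b=|S\cap V_b|$. By (6), $h_S=0$ unless all $j_b\ge1$. In that case, (6) and the rearrangement inequality give
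$$\|h_S\|_\infty\le\prod_b(Cj_{b-1}/N)^{j_b}\le\prod_b(Cj_b/N)^{j_b}.$$

**Case 1: $g\le N^{2/3}$.** By Lemma A.1, the components with a given profile $(j_b)$ sum to a function of $\mathrm L_p$ norm at most $\prod_b(Cj_b/N)^{j_b/2}$. For small $\delta$, the profiles of total degree at most $\delta N$ therefore contribute at most
$$\Big(\sum_{1\le j\le\delta N}(Cj/N)^{j/2}\Big)^g\le(C'/\sqrt N)^g.$$
Apply (8) with threshold $\delta N$. The remainder is at most $e^{-cN}\le N^{-g/2}$. Thus $\|\tilde h-1\|_p\le(C/\sqrt N)^g$, and (9) concludes.

**Case 2: $g>N^{2/3}$.** Now $M\le C^g$, so by (9) it suffices to show that $\|\tilde h-1\|\le(C/\sqrt N)^g$.

Let $\ell=\lceil\log N/\log(1/s)\rceil$. The components with $|S|>\ell g$ have total norm at most $MN^{-g}$. Every other nonzero component of $\tilde h-1$ meets all groups, and meets some group in at most $\ell$ points. These components are covered by at most $gN^\ell\le C^g$ subspaces which, after rotating the ring, have the form
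$$\mathcal G=\bigoplus\{\mathcal H_S:\ S\cap V_g\subset S_0,\ S\cap V_{g-1}\ne\emptyset\},\qquad S_0\subset V_g,\quad|S_0|=\ell.$$
Since $\Lambda_1^\ell N\le C^g$, it remains to prove that, for bounded $f\in\mathcal G$,
$$|\boldsymbol\pi(\mathsf R\mathsf T_sf)|\le\Lambda_1^\ell(C/\sqrt N)^{g-2}\|f\|.\tag{13}$$

Let $\mathsf A_v$ be the transition operator of one group under $\mathsf R\mathsf T_s$ when the next group is in state $v\in E^N$. It is a tensor power of a $\pi$-invariant kernel, so it preserves each Hoeffding space. Changing one coordinate of $v$ changes $\mathsf A_v$ in operator norm by at most $\sup_j2rjs^j/N\le C/N$. By the Efron–Stein inequality, for $\Phi\in\mathrm L_2(\pi^{\otimes N})$ and $v\sim\pi^{\otimes N}$,
$$\mathbb E\|\mathsf A_v^*\Phi-\mathbb E\mathsf A_v^*\Phi\|^2\le CN^{-1}\|\Phi\|^2.\tag{14}$$

Write $\mathbf x_b$ for the state of group $b$. Move the particles of $S_0$ with $\bar R$ in place of their own kernels, before applying $\mathsf T_s$, and compensate by the weight $\prod_{k\in S_0}a_k$. Condition on $\mathbf x_g$ and on these moves. The weight becomes a function $\Phi_0(\mathbf x_1)\le\Lambda_1^\ell$, and $f$ becomes a function $\hat f(\mathbf x'_{1:g-1})$ with mean zero in $\mathbf x'_{g-1}$. Define recursively
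$$\Phi_b(\mathbf x'_{1:b},v)=\mathsf A_v^*\big[\Phi_{b-1}(\mathbf x'_{1:b-1},\cdot)\big](\mathbf x'_b).$$
Integrating $\mathbf x_1,\dots,\mathbf x_{g-1}$ in this order shows that the conditional expectation of the weighted $f$ equals $\langle\Phi_{g-1}(\cdot,\mathbf x_g),\hat f\rangle$.

Let $\Phi_b^\circ$ be $\Phi_b$ minus its mean in the last argument. Since $\mathsf A_v^*1=1$, (14) gives $\|\Phi^\circ_b\|\le CN^{-1/2}\|\Phi^\circ_{b-1}\|$. As $\hat f$ has mean zero in $\mathbf x'_{g-1}$ and $\mathsf A^*_{\mathbf x_g}$ is a contraction,
$$|\langle\Phi_{g-1}(\cdot,\mathbf x_g),\hat f\rangle|\le\|\Phi_{g-2}^\circ\|\,\|\hat f\|\le\Lambda_1^\ell(C/\sqrt N)^{g-2}\|\hat f\|.$$
The new states of $S_0$ have law $\pi^{\otimes\ell}$, so $\mathbb E\|\hat f\|\le\|f\|$. This proves (13). ∎

## D. Convergence Analysis for Adaptive $\theta$

*Proof of Theorem 5.5.* At time $m-b$, start a second chain from $\mathbf X_{m-b}$ with parameter frozen at $\theta_\infty$. While the chains agree, give them the same helpers, Gaussian noise and acceptance variables, and couple their decoder draws maximally.

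The acceptance probability does not involve $\theta$. The chains therefore first separate at step $j$ with probability at most $KLa_j$. By Theorem 5.1, the frozen chain is within $K\varrho^b$ of $\Pi_{\theta_\infty}$ at time $m$. The coupling inequality completes the proof. ∎
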